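\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Distributed Uniform-Power Link Scheduling with Carrier Sensing in $O(\mathrm{OPT}+\log n)$ Slots under the Physical Interference Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study distributed scheduling of $n$ wireless links with uniform power under the physical (SINR) interference model. Let $\chi$ be the length of an optimal uniform-power schedule. The carrier sensing algorithm of Fan, Zhang and Ren has a ratio polynomial in the spread of the link lengths, and the best published distributed bound independent of the lengths is $O(\chi\log n)$ slots. We give a randomized algorithm that delivers and acknowledges all packets in $O(\chi+\log n)$ slots with high probability, all overhead included. The bound holds in every metric space, for every fixed path-loss exponent and every SINR threshold above one. A sender uses a common slot counter, the length of its own link, the physical constants, and two carrier sensing bits per slot. It knows nothing about the other links. For anonymous senders the bound is optimal in the worst case, up to a constant factor.
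\end{abstract}

\section{Introduction}\label{sec:intro}
Links that share a wireless channel disturb one another, so the MAC layer has to spread them over time. In the physical interference model \cite{gk}, a packet is received when its signal to interference and noise ratio (SINR) reaches a threshold $\beta$. Interference adds up, and many distant senders can jointly block a link that none of them would block alone. This makes short schedules hard to find, particularly when no node knows the network.

Fan, Zhang and Ren \cite{fzr} proposed a distributed carrier sensing algorithm for links of equal power in the plane. Their Theorem~3 bounds the ratio of its schedule length to the optimum $\chi$ by $O(\Delta^\alpha)$. Here $\Delta$ is the ratio of the longest to the shortest link length, and $\alpha>2$ is the path-loss exponent. Later work achieved $O(\chi\log n)$ slots for $n$ links, and showed that $\Omega(\log n)$ slots can be necessary even when $\chi=2$ \cite{kv,hm}. These results leave open whether the logarithm must multiply $\chi$ or is only added to it.

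In this paper we show that, with uniform power and carrier sensing, it is only added. Our algorithm finishes in
\[
O(\chi+\log n)
\]
slots with high probability (Theorem~\ref{thm:main}). The hidden constant depends only on $\alpha$, and the links may lie in any metric space. We assume $\beta>1$, a common slot counter, and that each sender knows its own link length and the physical constants. Sensing and acknowledgments use the data channel and are counted in the bound. The approximation ratio is therefore constant whenever $\chi=\Omega(\log n)$. No algorithm for anonymous senders has a better worst-case order (Theorem~\ref{thm:lower}).

The analysis in \cite{fzr} does not charge for resolving contention inside the sensing phase. For comparison, we show that with such an idealized phase, in the plane and for $\alpha>2$, the additive term disappears (Proposition~\ref{prop:ideal}). We do not address the centralized throughput problem of \cite{fzr}.

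The proof has two parts. First, we turn an optimal schedule into deadlines of size $O(\chi+\log n)$. For each link, the total interference from links with similar or later deadlines is at most proportional to the time reserved for that link. Second, we design a backoff rule under which a link finishes in time proportional to its remaining interference, however far it has backed off before. The deadlines are used only in the analysis.

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:model} fixes the model. Section~\ref{sec:deadlines} constructs the deadlines. Section~\ref{sec:alg} presents and analyzes the algorithm, Section~\ref{sec:lower} gives the lower bound, and Section~\ref{sec:concl} concludes.

\section{Related work}\label{sec:related}
Goussevskaia et al.\ \cite{gow} proved that uniform-power scheduling is NP-hard and gave an $O(\log\Delta)$-approximation in the plane. Constant-factor algorithms for filling a single slot \cite{ghww,hmcap} yield centralized $O(\log n)$-approximations. With power control, Halld\'orsson and Tonoyan \cite{htgraph} obtained the ratio $O(\log^*\Delta)$. For uniform power we know of no published ratio $o(\min\{\log n,\log\Delta\})$, even for centralized algorithms; see the discussion in \cite{htsketch}.

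In the distributed setting, Kesselheim and V\"ocking \cite{kv} gave an $O(\log^2 n)$-approximation. Halld\'orsson and Mitra \cite{hm} improved its analysis to $O(\log n)$ and proved the lower bound mentioned above. Their algorithm needs no carrier sensing and allows all length-monotone sublinear powers, so its setting is more general than ours in these respects. It does use an estimate of $n$. An additive bound, $O(\chi+\log^2 n)$, is known for linear power \cite{fkv}. The lower bounds for first-fit and random access algorithms in \cite{htprice} concern non-uniform powers or an optimum with power control, and so do not conflict with our result.

Carrier sensing has been used to compute dominating sets \cite{srs} and a single large feasible set \cite{pv}. Halld\'orsson et al.\ \cite{htwy} solve local broadcast, where all nodes have one common range, in time linear in the maximum degree plus $\log n$. They double the transmission probability on an idle channel and halve it on a busy one. We adopt this rule and add probe rounds. The probes follow the familiar idea of cycling through common transmission probabilities \cite{bgi}.

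Our Lemma~\ref{lem:dom} is a discrete form of the domination principle for quasi-metric kernels; see Grigor'yan and Verbitsky \cite{gv}. Its proof combines the Ptolemy-type inequality of that theory with the anti-feasibility and nearest-sender arguments of \cite{hm}. The main new steps are Lemmas~\ref{lem:quiet}, \ref{lem:deadline} and~\ref{lem:local}.

\section{Network and interference models}\label{sec:model}
Let $L$ be a set of $n$ links in a metric space with distance $d$. Link $i$ has a sender $s_i$, a receiver $r_i$, length $\ell_i=d(s_i,r_i)>0$, and one packet to deliver. Larger demands are modeled by copies of a link. Endpoints may coincide. We treat each link as having its own half-duplex radios, and handle shared radios after Theorem~\ref{thm:main}.

Every transmission uses power $P$ and arrives at distance $x$ with power $P/x^\alpha$, which is infinite for $x=0$. We assume $\alpha>0$, $\beta>1$ and ambient noise $N\ge0$. We also assume $P/\ell_i^\alpha>\beta N$ for every link. When the senders of a set $S\ni i$ transmit, $r_i$ decodes its packet if and only if
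\[
\frac{P/\ell_i^\alpha}{N+\sum_{j\in S\setminus\{i\}}P/d(s_j,r_i)^\alpha}\ge\beta .
\]
Define $R_i>\ell_i$ by $P/R_i^\alpha=P/(\beta\ell_i^\alpha)-N$. The condition becomes
\begin{equation}\label{eq:sinr}
\sum_{j\in S\setminus\{i\}}\bigl(R_i/d(s_j,r_i)\bigr)^\alpha\le1 .
\end{equation}
Acknowledgments obey the same rule in the reverse direction.

Time is divided into slots $t=1,2,\dots$, and all senders know $t$. A slot consists of two \emph{rounds}, and a round consists of a data phase and an ack phase. A sender that listens in a data phase learns one bit: whether the received power exceeds a threshold of its choice. Sender $s_i$ knows $\ell_i,P,N,\alpha$ and $\beta$. All constants hidden in $O(\cdot)$ depend only on $\alpha$.

\section{The deadlines of an optimal schedule}\label{sec:deadlines}

\subsection{Problem formulation}
A set $S$ is \emph{feasible} if (\ref{eq:sinr}) holds for all $i\in S$. The optimum $\chi$ is the least number of feasible sets that partition $L$. Fix an optimal partition $F_1,\dots,F_\chi$, and say that the links of $F_c$ have \emph{color} $c$.

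Write $d_{ij}=d(s_i,s_j)$. The \emph{load} of $j$ on $i$ is
\[
w_i(j)=\Bigl(\frac{R_i}{R_i+d_{ij}}\Bigr)^\alpha\in(0,1].
\]
This is a variant of the usual affectance \cite{ghww,kv}, with $w_i(i)=1$. For weights $\nu:L\to[0,\infty)$ put $w_i(\nu)=\sum_j\nu(j)w_i(j)$. We identify a set with its indicator function. Since $d(s_j,r_i)\le R_i+d_{ij}$, condition (\ref{eq:sinr}) gives
\begin{equation}\label{eq:own}
1\le w_i(F_c)\le2\qquad\text{for } i\in F_c .
\end{equation}

Put $A=4\cdot7^\alpha$ and $H=8A$. Color $c$ is \emph{quiet} at link $i$ if $w_i(F_c)\le H$. In particular, a link's own color is quiet at it.

Link $j$ \emph{covers} link $i$ if $R_j>R_i+d_{ij}$. In that case every link $x$ satisfies $1+d_{jx}/R_j\le2+d_{ix}/R_i$, and hence $w_i(x)\le2^\alpha w_j(x)$. By (\ref{eq:own}),
\begin{equation}\label{eq:cover}
j\in F_c\text{ covers }i\ \Longrightarrow\ w_i(F_c)\le2^{\alpha+1}\le A .
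\end{equation}

\subsection{Domination of loads}
The first lemma says that weights which load every member of a sparse set also load any outside observer of that set.

\begin{lemma}[Domination]\label{lem:dom}
Let $o$ be a link and let $S$ be a set of links, none of which covers $o$. Let $u>0$, and suppose that $w_j(S)\le\Lambda$ and $w_j(\nu)\ge u$ for all $j\in S$. Then
\[
u\,w_o(S)\le A\Lambda\,w_o(\nu).
\]
\end{lemma}
\begin{IEEEproof}
Assume $S\ne\emptyset$. Put $f(x)=\sum_{j\in S}w_o(j)w_j(x)$, so that $\sum_{x\in S}f(x)\le\Lambda w_o(S)$. By Markov's inequality, the set
\[
S'=\{x\in S: f(x)\le2\Lambda w_o(x)\}
\]
satisfies $w_o(S')\ge w_o(S)/2$.

Write $D_x=R_o+d_{ox}$. Any links $j,x,y$ satisfy
\begin{equation}\label{eq:ptolemy}
d_{jy}D_x\le3(d_{jx}D_y+d_{xy}D_j).
\end{equation}
Indeed, by the symmetry between $j$ and $y$ we may assume $d_{xy}\le d_{jx}$, and then
\begin{align*}
d_{jy}D_x&\le d_{jy}D_y+d_{jy}d_{xy}\\
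&\le2d_{jx}D_y+(D_j+D_y)d_{xy}\le3d_{jx}D_y+d_{xy}D_j .
\end{align*}

Fix $x\in L$ and choose $y\in S'$ minimizing $d_{xy}/D_y$. Every $j\in S'$ has $d_{xy}D_j\le d_{jx}D_y$, so (\ref{eq:ptolemy}) gives $d_{jy}D_x\le6d_{jx}D_y$. As $j$ does not cover $o$, we have $R_j\le D_j$, and so
\[
R_jD_x\le R_jD_y+D_jd_{xy}\le(R_j+d_{jx})D_y .
\]
Adding the two bounds gives $(R_j+d_{jy})D_x\le7(R_j+d_{jx})D_y$, that is,
\[
w_j(x)/w_o(x)\le7^\alpha\,w_j(y)/w_o(y).
\]
Therefore
\[
\sum_{j\in S'}w_o(j)w_j(x)\le7^\alpha w_o(x)\frac{f(y)}{w_o(y)}\le2\cdot7^\alpha\Lambda\,w_o(x).
\]
Multiply by $\nu(x)$ and sum over $x$. The left side becomes at least $u\,w_o(S')\ge u\,w_o(S)/2$.
\end{IEEEproof}

Next we replace the sparsity assumption by a bound on the number of quiet colors.

\begin{lemma}[Few quiet colors]\label{lem:quiet}
Let $\mathcal C$ be a set of colors and let $k\ge1$. Let $Z$ be the set of links whose color is in $\mathcal C$ and at which at most $k$ colors of $\mathcal C$ are quiet. Suppose that $S\subseteq Z$, that no member of $S$ covers the link $o$, and that $w_j(\nu)\ge u>0$ for all $j\in S$. Then
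\[
u\,w_o(S)\le20A^2k\,w_o(\nu).
\]
\end{lemma}
\begin{IEEEproof}
With $\mathcal C$ and $k$ fixed, let $\Gamma\ge0$ be the least number such that $u\,w_o(S)\le\Gamma w_o(\nu)$ for all admissible $o,S,\nu,u$. Applying Lemma~\ref{lem:dom} to each color separately shows that $\Gamma\le2A\chi$, so $\Gamma$ is finite. We bound $\Gamma$ in terms of itself.

Fix admissible $o,S,\nu,u$. For $c\in\mathcal C$, let $S_c$ be the set of links of $S$ at which $c$ is quiet. Then $\sum_c w_o(S_c)\le k\,w_o(S)$. For each $c\in\mathcal C$, discard the links $j\in S\cap F_c$ with $w_j(S_c)\ge4Ak$. By Lemma~\ref{lem:dom} with $\Lambda=2$, the discarded links of color $c$ put load at most $w_o(S_c)/(2k)$ on $o$. Hence the set $S^*$ of remaining links has $w_o(S^*)\ge w_o(S)/2$.

Let $j\in S^*$ have color $c$. We split the load of $S$ on $j$ into three parts.
\begin{enumerate}
\item The links of $S_c$ contribute less than $4Ak$.
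\item Consider the links of $S$ that cover $j$. By (\ref{eq:cover}), each of their colors is quiet at $j$ and puts load at most $A$ on $j$. There are at most $k$ such colors, so these links contribute at most $Ak$.
\item Every other link $x\in S$ has $w_x(F_c)>H$ and does not cover $j$. Use the definition of $\Gamma$ with observer $j$ and weights $F_c$. These links contribute at most $\Gamma w_j(F_c)/H\le2\Gamma/H$.
\end{enumerate}
Thus Lemma~\ref{lem:dom} applies to $S^*$ with $\Lambda=5Ak+2\Gamma/H$. It gives
\[
u\,w_o(S)\le2A\Lambda\,w_o(\nu)=(10A^2k+\Gamma/2)\,w_o(\nu).
\]
Hence $\Gamma\le10A^2k+\Gamma/2$, which proves the lemma.
\end{IEEEproof}

\subsection{Deadline calculation}
Up to a constant factor, $\Phi(i)$ below is the deadline of link $i$, and $b_i$ is the time reserved for $i$ just before that deadline.

\begin{lemma}[Deadlines]\label{lem:deadline}
There are constants $K,b_0>0$, depending only on $\alpha$, and numbers $b_0\le b_i\le h(i)\le\chi$ for $i\in L$, with the following property. Put $\Phi(i)=h(i)+\ln w_i(L)$. Then every link $i$ satisfies
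\begin{gather}
\sum_{j\in L}w_i(j)\min\bigl\{1,e^{2(\Phi(j)-\Phi(i)+b_i)}\bigr\}\le Kb_i,\label{eq:soft}\\
w_i\bigl(\{j:h(j)>h(i)-b_i\}\bigr)\le Kb_i .\label{eq:hard}
\end{gather}
\end{lemma}
\begin{IEEEproof}
For every link $j$ define
\[
x_c(j)=\frac{w_j(F_c)}{4H},\qquad h(j)=\sum_{c=1}^{\chi}\min\bigl\{1,\sqrt{x_c(j)}\bigr\}.
\]
A color that is quiet at $j$ contributes at most $1/2$ to $h(j)$.

Fix $i$, and put
\[
U=\{c:x_c(i)<1\},\quad \lambda=\sum_{c\in U}\sqrt{x_c(i)},\quad b_i=\lambda/2 .
\]
Then $h(i)=\lambda+\chi-|U|\ge b_i$. By (\ref{eq:own}), the color of $i$ is in $U$ and $b_i\ge b_0:=1/(4\sqrt H)$.

The links with colors in $U$ put load at most $4H\lambda=O(b_i)$ on $i$. It remains to treat the set $B$ of all other links. By (\ref{eq:cover}), no link of $B$ covers $i$. For $j\in B$, let $k_j\ge1$ be the number of colors outside $U$ that are quiet at $j$. Define
\[
\nu=\frac1{4H\lambda}\sum_{c\in U}\frac{\mathbf 1_{F_c}}{\sqrt{x_c(i)}}+\frac{\mathbf 1_L}{w_i(L)},\qquad u_j=w_j(\nu).
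\]
We have $w_i(\nu)=2$. Lemma~\ref{lem:quiet}, applied to the colors outside $U$, gives for all $k\ge1$ and $u>0$
\begin{equation}\label{eq:mass}
w_i\bigl(\{j\in B:k_j\le k,\ u_j\ge u\}\bigr)\le40A^2k/u .
\end{equation}

By the Cauchy--Schwarz inequality,
\[
\sum_{c\in U}\sqrt{x_c(j)}\le\Bigl(\lambda\sum_{c\in U}\frac{x_c(j)}{\sqrt{x_c(i)}}\Bigr)^{1/2}\le\lambda\sqrt{u_j}.
\]
So $h(j)\le\lambda\sqrt{u_j}+\chi-|U|-k_j/2$ for $j\in B$, that is,
\begin{equation}\label{eq:drop}
h(i)-b_i-h(j)\ge\lambda\bigl(\tfrac12-\sqrt{u_j}\bigr)+k_j/2 .
\end{equation}
Also $w_j(L)\le u_jw_i(L)$. Hence $\delta_j:=\Phi(i)-b_i-\Phi(j)$ satisfies
\[
\delta_j\ge\lambda\bigl(\tfrac12-\sqrt{u_j}\bigr)+k_j/2-\ln u_j .
\]
Partition $B$ into the sets $B_r=\{j\in B:4^r\le u_j<4^{r+1}\}$, $r\in\mathbb Z$.

For $r\le-2$ and $j\in B_r$ we have $\sqrt{u_j}<1/2$, so $e^{-2\delta_j}\le e^{-k_j}16^{r+1}$. By (\ref{eq:mass}), the contribution of $B_r$ to (\ref{eq:soft}) is at most
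\[
\sum_{k\ge1}e^{-k}\,16^{r+1}\cdot40A^2k\,4^{-r}=O(4^r).
\]

For $r\ge-1$ put $m_r=4(\lambda+1)2^r\ge2$. Since $\ln u\le\sqrt u$, every $j\in B_r$ has $2\delta_j\ge k_j-m_r$. By (\ref{eq:mass}), the contribution of $B_r$ is at most
\[
\sum_{l\ge0}e^{-l}\cdot40A^2(m_r+l+1)\,4^{-r}=O\bigl((\lambda+1)2^{-r}\bigr).
\]
The sum over all $r$ is $O(\lambda+1)=O(b_i)$, which proves (\ref{eq:soft}).

Finally, let $j\in B$ have $h(j)>h(i)-b_i$. By (\ref{eq:drop}), $j$ lies in some $B_r$ with $r\ge-1$, and $k_j\le m_r$. By (\ref{eq:mass}), such links put load at most $\sum_{r\ge-1}40A^2m_r4^{-r}=O(b_i)$ on $i$. This proves (\ref{eq:hard}).
\end{IEEEproof}

The square root in $h$ is what makes the sum over $r\ge-1$ converge. With a linear function in its place, the argument would give the same bound for every such $r$.

\section{The distributed algorithm}\label{sec:alg}

\subsection{Carrier sensing threshold calculation}
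Whereas \cite{fzr} uses one sensing range for the whole network, we give sender $s_i$ its own threshold $N+P/(2R_i)^\alpha$. Let $S$ be the set of links that transmit data in a round. The round is \emph{idle} for $i$ if
\begin{equation}\label{eq:idle}
\sum_{j\in S\setminus\{i\}}(2R_i/d_{ij})^\alpha\le1,
\end{equation}
and \emph{busy} for $i$ otherwise. This does not depend on whether $i$ transmits. If $i$ listens, its sensing bit tells it which case holds.

\begin{lemma}[Carrier sensing threshold]\label{lem:sense}
Suppose that exactly the receivers that decode their packets send acknowledgments. Let $\gamma=3^{-\alpha}$.
\begin{enumerate}
\item[(a)] If $i$ transmits in a round that is idle for it, then both its packet and its acknowledgment are decoded.
\item[(b)] If a round is busy for $i$, then $w_i(S)\ge\gamma$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
(a) By (\ref{eq:idle}), each $j\in S\setminus\{i\}$ has $d_{ij}\ge2R_i\ge2\ell_i$. Thus $d(s_j,r_i)\ge d_{ij}/2$, and (\ref{eq:sinr}) follows from (\ref{eq:idle}).

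Suppose another receiver $r_j$ acknowledges. It decoded its packet while $s_i$ was transmitting, so $d(s_i,r_j)\ge R_j\ge\ell_j$. Hence $d(s_i,r_j)\ge d_{ij}/2$. By (\ref{eq:idle}), the sum of $(R_i/d(r_j,s_i))^\alpha$ over these receivers is at most $1$. So $s_i$ decodes its acknowledgment.

(b) If some $j\in S\setminus\{i\}$ has $d_{ij}\le2R_i$, then $w_i(j)\ge\gamma$. Otherwise $w_i(j)\ge\gamma(2R_i/d_{ij})^\alpha$ for all $j\in S\setminus\{i\}$, and we sum over $j$.
\end{IEEEproof}

\subsection{Algorithm description}
A receiver acknowledges whenever it decodes its packet. A link is \emph{active} until its sender decodes an acknowledgment. It then \emph{retires} and stays silent. Each active sender keeps an integer counter $z_i\ge0$, whose initial value is arbitrary. Let $\rho(t)$ be the largest power of two that divides $t$. Slot $t$ consists of the following two rounds, and all coin tosses are independent.

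\subsubsection{Probe round}
Each active sender transmits its packet with probability $2^{-\rho(t)}$, and listens otherwise. If it listens and finds the round idle, it sets $z_i\leftarrow\min\{z_i,\rho(t)\}$.

\subsubsection{Backoff round}
Each active sender transmits its packet with probability $2^{-z_i}$, and listens otherwise. If it listens and finds the round idle, it sets $z_i\leftarrow z_i-1$. In every other case it sets $z_i\leftarrow z_i+1$.

\medskip
A sender with $z_i=0$ never listens in a backoff round, so the counters stay nonnegative. By Lemma~\ref{lem:sense}(a), a link that survives an idle round must have listened in it. The counter of a surviving link therefore falls in exactly those backoff rounds that are idle for it.

A link that has been blocked for a long time has a large counter. The probes let it recover quickly once the blocking links have retired.

\subsection{Performance analysis}
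Fix a link $i$ and a round, and condition on the past. For an active link $j$, let $\pi_j$ be its transmission probability. Let $X_j$ indicate that $j$ transmits, and let $I_j$ indicate that the round is idle for $j$. Summing over the active links, put
\[
J=\sum_jw_i(j)\pi_jI_j,\qquad G=\sum_jw_i(j)X_jI_j .
\]
The quantity $J$ controls how much the transmission probabilities around $i$ grow. By Lemma~\ref{lem:sense}(a), links of total load at least $G$ on $i$ retire. The next lemma charges the growth to the retirements.

\begin{lemma}[One round]\label{lem:round}
$\E\bigl[(1+J/e)\,e^{-G}\bigr]\le1$.
\end{lemma}
\begin{IEEEproof}
Let $G_j$ be the value of $G$ when $X_j$ is set to $1$ and the other coins are unchanged. An extra transmission cannot turn a busy round into an idle one, so $G_j\le G+1$. The pair $(I_j,G_j)$ is independent of $X_j$. Hence
\[
\pi_j\E[I_je^{-G}]\le e\,\pi_j\E[I_je^{-G_j}]=e\,\E[X_jI_je^{-G}].
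\]
Multiply by $w_i(j)$, sum over $j$, and use $1+G\le e^G$. This gives
\[
\E[Je^{-G}]/e\le\E[Ge^{-G}]\le1-\E[e^{-G}],
\]
as required.
\end{IEEEproof}

\begin{lemma}[Local completion time]\label{lem:local}
There are constants $\eta>0$ and $C_0\ge1$, depending only on $\alpha$, with the following property. Consider any state after $t_0\ge0$ slots in which the active links put load at most $W_0$ on $i$. Let $D$ be the number of further slots until $i$ has retired, with $D=0$ if it has already done so. Then
\[
\E\,e^{\eta D}\le C_0\,e^{2W_0}.
\]
\end{lemma}
\begin{IEEEproof}
At the start of each round, sum over the active links to define
\[
W=\sum_jw_i(j),\quad Y=\sum_jw_i(j)2^{-z_j},\quad V=\Bigl(1+\frac Y6\Bigr)e^W .
\]
We keep these definitions after $i$ retires. Always $V\ge1$, and initially $V\le e^{2W_0}$ because $Y\le W$. Primes denote values after the round. In every round $W'\le W-G$.

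In a probe round $Y'\le Y+J$. So $V'\le V(1+J/e)e^{-G}$, and Lemma~\ref{lem:round} gives $\E V'\le V$, conditionally on the past.

In a backoff round $Y'\le Y/2+3J/2$. So
\[
V'\le(1+Y/12)\,e^W(1+J/e)\,e^{-G},
\]
and Lemma~\ref{lem:round} gives $\E V'\le V\,(12+Y)/(12+2Y)$.

Call a backoff round \emph{crowded} if $Y\ge\gamma/8$ at its start, and put
\[
g=\ln\frac{96+2\gamma}{96+\gamma}<\frac1{96}.
\]
Let $M$ count the crowded rounds completed after slot $t_0$. The bounds above show that $Ve^{gM}$ is a supermartingale. Thus $\E\,e^{gM}\le e^{2W_0}$ at every later time.

Let $\rho$ be a power of two. Some slot $t_1\in(t_0,t_0+2\rho]$ has $\rho(t_1)=\rho$. Consider the $8\rho$ backoff rounds of slots $t_1,\dots,t_1+8\rho-1$, and the following three events.
\begin{enumerate}
\item The probe round of slot $t_1$ is busy for $i$. By Lemma~\ref{lem:sense}(b) and Markov's inequality, this has probability at most $W_02^{-\rho}/\gamma$.
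\item At least $\rho$ of the $8\rho$ rounds are crowded. This has probability at most $e^{2W_0-g\rho}$.
\item At least $2\rho$ of the $8\rho$ rounds are busy for $i$ but not crowded. Given the past, a round that is not crowded is busy with probability at most $Y/\gamma\le1/8$. So the number $M^*$ of such rounds has $\E\,2^{M^*}\le(9/8)^{8\rho}\le e^\rho$. The event therefore has probability at most $(e/4)^\rho$.
\end{enumerate}
Suppose that none of these events occurs and that $i$ survives all these rounds. Then $z_i\le\rho$ after the probe round of slot $t_1$. Afterwards $z_i$ is incremented at most $3\rho$ times and decremented at least $5\rho$ times, and probes never raise it. It would become negative, which is impossible. Hence
\[
\Pr[D>10\rho]\le(3/\gamma)\,e^{2W_0-g\rho}.
\]
For an integer $m\ge10$, choose $\rho$ with $m/20<\rho\le m/10$. We obtain
\[
\Pr[D>m]\le(3/\gamma)\,e^{2W_0-gm/20},
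\]
which also holds trivially for $0\le m<10$. Take $\eta=g/40$ and use $\E e^{\eta D}\le1+\sum_{m\ge0}e^{\eta(m+1)}\Pr[D>m]$.
\end{IEEEproof}

We can now prove the main result.

\begin{theorem}[Schedule length of the distributed algorithm]\label{thm:main}
In the uniform-power model of Section~\ref{sec:model}, there is a constant $C$, depending only on $\alpha$, with the following property. For every link set, all initial counters and every $\varepsilon\in(0,1)$, all packets are delivered and acknowledged within
\[
C\bigl(\chi+\ln(n/\varepsilon)\bigr)
\]
slots with probability at least $1-\varepsilon$.
\end{theorem}
\begin{IEEEproof}
Let $T_i$ be the slot in which $i$ retires. Take $\Phi$ and $b_i$ from Lemma~\ref{lem:deadline}, and note that $b_i\le\Phi(i)\le\chi+\ln n$. Put
\[
\kappa=\max\{2,\ 3K+(2+\ln C_0)/b_0\}.
\]
We prove, by induction in increasing order of $\Phi(i)$, that
\begin{equation}\label{eq:moment}
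\E\,e^{\eta T_i}\le e^{\kappa\Phi(i)}.
\end{equation}

Let $Q=\{j:\Phi(j)\le\Phi(i)-b_i\}$, which may be empty. The induction hypothesis holds for the links of $Q$. Since $\kappa\ge2$, inequality (\ref{eq:soft}) gives $w_i(L\setminus Q)\le Kb_i$ and
\[
\sum_{j\in Q}w_i(j)\,\E\,e^{\eta T_j}\le Kb_i\,e^{\kappa(\Phi(i)-b_i)} .
\]

Let $\tau$ be the least integer $t\ge0$ with $w_i(\{j\in Q:T_j>t\})\le1$. It is an almost surely finite stopping time. If $\tau\ge1$, the links $j\in Q$ with $T_j\ge\tau$ put load more than $1$ on $i$. So in all cases
\[
e^{\eta\tau}\le1+\sum_{j\in Q}w_i(j)\,e^{\eta T_j}.
\]
As $\Phi(i)\ge b_i$, it follows that $\E e^{\eta\tau}\le(1+Kb_i)\,e^{\kappa(\Phi(i)-b_i)}$.

After $\tau$ slots, the active links put load at most $1+Kb_i$ on $i$. Apply Lemma~\ref{lem:local} conditionally on the history up to that time. Then
\begin{align*}
\E\,e^{\eta T_i}&\le C_0\,e^{2+2Kb_i}\,\E\,e^{\eta\tau}\\
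&\le C_0\,e^{2+3Kb_i}\,e^{\kappa(\Phi(i)-b_i)}\le e^{\kappa\Phi(i)},
\end{align*}
by the choice of $\kappa$ and $b_i\ge b_0$. This proves (\ref{eq:moment}).

Markov's inequality and a union bound now give
\[
\Pr\bigl[\max_iT_i>t\bigr]\le n\,e^{\kappa(\chi+\ln n)-\eta t},
\]
and the theorem follows.
\end{IEEEproof}

The links that retire in one round form a feasible set. A run therefore also produces a reusable TDMA frame, in which each sender knows its own position. The proof works from any state and any starting slot. So if links wake up at different times, the same bound holds counted from the last wake-up.

The theorem also holds when links share a single half-duplex radio at a node, as in \cite{fzr}. The node runs one copy of the algorithm per outgoing link. If several copies choose to transmit, it sends any one of their packets. Let $S$ be the set of links that choose to transmit, and in (\ref{eq:idle}) count each sender node of $S\setminus\{i\}$ once. A round is then busy for $i$ whenever another link at $s_i$ chooses to transmit. In an idle round $r_i$ sends no data, because $\ell_i<2R_i$, and it decodes at most one packet, because $\beta>1$. Thus Lemma~\ref{lem:sense} still holds, and $I_j$ is still a nonincreasing function of the other links' coins. The analysis uses no other property of a round.

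\subsection{An idealized sensing phase}
In \cite{fzr}, each slot opens with a sensing phase in which the senders act at distinct real times, and only slots are counted. We record what Lemma~\ref{lem:deadline} gives under this accounting.

\begin{proposition}[Ratio with idealized sensing]\label{prop:ideal}
Let the links lie in the Euclidean plane and let $\alpha>2$. Suppose that each slot opens with a continuous-time phase in which senders can sense instantaneously and emit tones of power $P$. Then there is a distributed algorithm that finishes in $O(\chi)$ slots almost surely.
\end{proposition}
\begin{IEEEproof}
We emulate a shortest-first greedy selection, as in \cite{ghww}. Let $\mu$ be a large constant. Each active sender draws $\xi_i$ uniformly from $[1,2]$ and acts at the fraction $\xi_iR_i/(1+\xi_iR_i)$ of the phase. It \emph{wins} if the tones sounding at that time satisfy $\sum_j(\mu R_i/d_{ij})^\alpha\le1$. A winner holds a tone until the phase ends and then sends its packet.

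For a winner $i$, the earlier winners contribute at most $(2/\mu)^\alpha$ to (\ref{eq:idle}). A later winner $j$ has $R_j\ge R_i/2$. So $s_i$ and the senders of the later winners are pairwise at least $a=\mu R_i/2$ apart. The ring with radii $ma$ and $(m+1)a$ around $s_i$ contains $O(m)$ of them. They contribute $O(\mu^{-\alpha}\sum_{m\ge1}m^{1-\alpha})=O(\mu^{-\alpha})$ in total. For large enough $\mu$, all winners retire by Lemma~\ref{lem:sense}(a).

In every slot, the winners put load at least $(1+\mu)^{-\alpha}$ on each active link. This is trivial for a winner, and for any other link it follows as in Lemma~\ref{lem:sense}(b). Put $C'=K(1+\mu)^\alpha$. By (\ref{eq:hard}), once all links with $h(j)\le h(i)-b_i$ have retired, $i$ retires within $C'b_i$ further slots. Induction on $h(i)$ gives $T_i\le C'h(i)\le C'\chi$.
\end{IEEEproof}

\section{Lower bound}\label{sec:lower}
We return to the slotted model of Section~\ref{sec:model}. An algorithm is \emph{anonymous} if all senders start in the same state and run the same program, with independent randomness and no identifiers. The program decides in each round whether to transmit or to listen, and receivers only acknowledge. The argument below is that of Halld\'orsson and Mitra \cite{hm}. We include it to confirm that carrier sensing and a common clock do not affect it.

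\begin{theorem}[Optimality]\label{thm:lower}
Let $2\le\chi\le n/2$ and $m=\lfloor n/4\rfloor$. There are $n$ links on a line, with optimum $\chi$, on which every anonymous algorithm needs at least $\max\{\chi,\frac12\log_2m\}$ rounds with probability at least $1-e^{-\sqrt m}$.
\end{theorem}
\begin{IEEEproof}
Use links of equal length. Place $\chi$ coincident links at one site, two coincident links at each of $m$ other sites, and each remaining link at a site of its own. Space the sites so far apart that any set with at most one link per site is feasible. As $\beta>1$, coincident links that transmit together all fail. So the optimum is $\chi$, and at least $\chi$ rounds are needed.

Call one of the $m$ pairs \emph{tied} if its two senders have made the same choice in every round so far. Tied senders have made the same observations, and neither has delivered its packet. Condition on all choices made so far, which determine all observations. This restricts the random string of each sender separately, and it restricts those of two tied senders in the same way. The next choices are thus independent, and the senders of a tied pair transmit with a common probability $p$.

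Each tied pair therefore stays tied with probability $p^2+(1-p)^2\ge1/2$, independently of the others. After $r=\lfloor\frac12\log_2m\rfloor$ rounds, some pair is still tied with probability at least $1-(1-2^{-r})^m\ge1-e^{-\sqrt m}$.
\end{IEEEproof}

\section{Conclusion}\label{sec:concl}
With uniform power, carrier sensing and a common slot counter, anonymous links can be scheduled in $O(\chi+\log n)$ slots with high probability in any metric space, and this order is optimal in the worst case. The bound replaces the $O(\Delta^\alpha)$ ratio of \cite{fzr}, and in this model the $O(\log n)$ ratio of \cite{hm}, by a constant ratio plus an unavoidable additive term. We leave open whether the same bound can be reached without carrier sensing, without a common counter, or with non-uniform powers.

\end{document}
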